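# Regret Exponents in Finite Hybrid Environments: A Coin-Tossing Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid environments of Liu, Wei and Zimmert (2025a), the model class is split into cells. An adversary commits to one cell and then moves freely inside it. With one cell, finitely many models and deterministic feedback, this is finite partial monitoring, where the minimax regret has exponent $0$, $\frac12$, $\frac23$ or $1$. We ask which exponents occur when there are several cells, and we determine all of them.

Every finite hybrid environment has minimax regret $O(\log T)$ or $\widetilde\Theta(T^{2/(2+\tau)})$, where $\tau$ is the largest expected absorption time in a finite Markov chain driven by fair coins. Every such rate occurs with two cells. In decreasing order, the exponents begin $1,\frac23,\frac47,\frac8{15},\dots$ and continue $\frac12,\frac8{17},\frac{16}{35},\dots$. They are nowhere dense above $\frac25$, and they include every rational number in $[0,\frac25]$. The exponents up to $\frac12$ are also exactly those of finite-armed stochastic bandits with finitely many reward values whose model class is a finite union of polytopes.

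## 1. Introduction

The decision-estimation coefficient (DEC) bounds the regret of general decision making problems, both when the model is fixed (Foster et al., 2021, 2023b) and when it changes arbitrarily (Foster et al., 2022; Xu and Zeevi, 2023). Liu et al. (2025a) and Chen and Rakhlin (2025) connected these regimes by confining the adversary to one unknown cell of the model class. This view has since led to new model-free guarantees (Liu et al., 2025b).

These works bound the regret of a given environment. They do not say what the regret can be. The question is natural because Liu et al. (2025a) take the model and policy classes to be finite, and for the two extreme partitions few rates exist. If all cells are singletons, the learner only has to test finitely many fixed hypotheses. If there is one cell and feedback is deterministic, the classification theorem of partial monitoring allows four exponents (Bartók et al., 2014). Does a classification survive between the extremes?

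It does, but the list is infinite and has an intricate shape. Our results are the following.

1. **A complete classification.** Every finite hybrid environment has a regret exponent. It is either $0$ or $2/(2+\tau)$, where $\tau$ is the largest expected absorption time in a fair-coin Markov chain. See Section 3.

2. **Two cells attain every exponent.** This holds with deterministic one-bit feedback. On these examples, whenever $0<\alpha<1$, the general bound of Liu et al. (2025a) is polynomially loose: it gives at best $T^{1/(2-\alpha)}$ when the true rate is $T^\alpha$. See Section 4.

3. **The classification for bandits.** When the reward is observed, exactly the exponents up to $\frac12$ remain, in both the hybrid and the stochastic setting. For example, there is an eight-armed bandit with minimax regret $\widetilde\Theta(T^{8/17})$, and no exponent lies strictly between $\frac8{17}$ and $\frac12$. See Section 5.

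4. **The shape of the set of exponents.** It begins with two decreasing sequences and continues with a nowhere dense part whose closure contains a Cantor set. It contains every rational in $[0,\frac25]$, and the threshold $\frac25$ is exact. See Section 6.

**Related work on regret exponents.** The closest work is Lattimore (2022). For an adversary with a single convex set of choices, he showed that a log-barrier information ratio determines the regret exponent. He obtained every exponent in $[\frac12,1]$ with infinitely many outcomes, and found a finite game with exponent $\frac47$ under Rustichini's notion of regret. Our Lemma 5 adapts his log-barrier upper bound and stopping-time lower bound to several cells, using the Bayesian method of Lattimore and Szepesvári (2019). We regard that lemma as a tool. Our contribution is to determine the values the exponent can take. Polynomial gaps in DEC bounds with hidden rewards were exhibited earlier, for PAC risk, by Foster et al. (2023a).

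**Related ideas elsewhere.** Taking logarithms in quadratic inequalities to obtain a stochastic game is known from tropical semidefinite programming (Allamigeon et al., 2018). The operation $(x+y+1)/2$, which is our recursion in different units, generates the fusible numbers when restricted to $|x-y|<1$ (Erickson et al., 2022). Our chains have no such restriction and may contain cycles. The exponents $2^k/(2^{k+1}-1)$ also arise in batched bandits (Perchet et al., 2016), where they come from a restriction on the learner.

## 2. Preliminaries

Let $\mathcal M$, $\Pi$ and $\mathcal O$ be finite sets of models, policies and observations. A model $M$ has observation laws $M(\cdot|\pi)\in\Delta(\mathcal O)$ and values $V_M(\pi)\in[0,1]$. Distinct models may behave identically.

**Definition 1.** A *finite hybrid environment* consists of these data and a partition $\Theta$ of $\mathcal M$ into *cells*. The adversary secretly commits to a cell $\theta^\star$ and a comparator $\pi^\star$. In round $t$, it picks $M_t\in\theta^\star$ using the history, while the learner picks $\pi_t$. The learner then observes $o_t\sim M_t(\cdot|\pi_t)$.

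This is the $\Phi$-restricted environment of Liu et al. (2025a) with $\Phi=\Theta\times\Pi$. The minimax regret is
$$\mathrm{Reg}^\star_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\sum_{t=1}^T\big(V_{M_t}(\pi^\star)-V_{M_t}(\pi_t)\big).$$

Let $\overline{\mathcal M}=\bigcup_{\theta\in\Theta}\Delta(\theta)$ be the cell-wise convexification. For $x\in\overline{\mathcal M}$, define $x(\cdot|\pi)$ and $V_x(\pi)$ by averaging, and define the gap $g_x(\pi)=\max_{\pi'}V_x(\pi')-V_x(\pi)$. An adversary is *stationary* if it draws $M_t\sim x$ independently for one fixed $x\in\overline{\mathcal M}$.

We write $H^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$ for the squared Hellinger distance. The symbols $\lesssim$ and $\asymp$ hide constants that depend on the environment but not on $T$ or $\eta$.

### 2.1 Complexity Measures in Prior Work

For $p\in\Delta(\Pi)$, $\nu\in\Delta(\mathcal M\times\Pi)$ and $\rho\in\Delta(\Phi)$, Liu et al. (2025a) define
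$$\mathsf{AIR}^\Phi_{\rho,\eta}(p,\nu)=\mathbb E_{\pi\sim p}\,\mathbb E_{(M,\pi^\star)\sim\nu}\,\mathbb E_{o\sim M(\cdot|\pi)}\Big[V_M(\pi^\star)-V_M(\pi)-\tfrac1\eta D_{\rm KL}\big(\nu_{\boldsymbol\phi}(\cdot|\pi,o),\rho\big)\Big],$$
where $\nu_{\boldsymbol\phi}(\cdot|\pi,o)$ is the posterior on $\Phi$. Put $\mathsf{AIR}(\eta)=\max_\rho\max_\nu\min_p\mathsf{AIR}^\Phi_{\rho,\eta}(p,\nu)$. They identify this quantity with the offset DEC of $\overline{\mathcal M}$ and prove
$$\mathrm{Reg}^\star_T\le \frac{\log|\Phi|}{\eta}+T\cdot\mathsf{AIR}(\eta).\tag{1}$$
We use (1) only for comparison.

### 2.2 Coin Chains

**Definition 2.** A *coin chain* is a finite Markov chain with an absorbing state $0$ that is reachable from every state. Each state $k\ne0$ moves to one of two successors $i(k),j(k)$, with probability $\frac12$ each. The successors may coincide or equal $k$. The expected absorption times satisfy
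$$\tau_0=0,\qquad \tau_k=1+\tfrac12\big(\tau_{i(k)}+\tau_{j(k)}\big).\tag{2}$$
The *depth* of the chain is $\max_k\tau_k$.

We order the successors so that $\tau_{j(k)}\le\tau_{i(k)}$. Then $\tau_{j(k)}\le\tau_k-1$. Let $\mathcal T$ be the set of depths of coin chains, and let
$$\mathcal E=\{0\}\cup\Big\{\frac{2}{2+\tau}:\ \tau\in\mathcal T\Big\}.$$

## 3. A General Classification

**Theorem 3.** *Every finite hybrid environment has an exponent $\alpha\in\mathcal E$ with the following property for large $T$. If $\alpha=0$, then $\mathrm{Reg}^\star_T\lesssim\log T$. If $\alpha>0$, then*
$$T^\alpha\ \lesssim\ \mathrm{Reg}^\star_T\ \lesssim\ T^\alpha(\log T)^{1-\alpha},$$
*and the lower bound holds against stationary adversaries.*

Here is the intuition for (2). Suppose the learner can afford regret $R$. A perturbation of size $u_k$ changes the probability of an event whose base rate is $u_j$, so detecting it takes $u_j/u_k^2$ plays. If each play might cost $u_i$, the perturbation stays hidden when $u_k^2\le u_iu_j/R$. The cost $u_i$ and the base rate $u_j$ may themselves be hidden perturbations. Substituting $u_k=R^{-\tau_k/2}$ gives (2) at equality. The learner then loses $R^{-\tau/2}$ per round, where $\tau$ is the depth. Solving $R=TR^{-\tau/2}$ gives $R=T^{2/(2+\tau)}$.

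The proof passes through the following one-round quantity.

**Definition 4.** For a finite nonempty $J\subset\overline{\mathcal M}$, let
$$c_J(\pi)=\max_{x\in J}g_x(\pi),\qquad h_J(\pi)=\max_{x,y\in J}H^2\big(x(\cdot|\pi),y(\cdot|\pi)\big).$$
The *modulus* of the environment is
$$\omega(\eta)=\sup_J\ \min_{\pi\in\Pi}\Big(c_J(\pi)-\frac{h_J(\pi)}\eta\Big).$$

Singletons show that $\omega\ge0$. Sets with $|J|\le|\Pi|$ suffice, since keeping one maximizer of each $c_J(\pi)$ preserves $c_J$ and does not increase $h_J$.

**Lemma 5.** *Let $K=|\Pi|$ and $N=|\Theta||\Pi|$. For all $\eta>0$ and $T\ge1$,*
$$\frac1{2K^2}\min\Big\{T\omega(\eta),\frac1{8K^2\eta}\Big\}\ \le\ \mathrm{Reg}^\star_T\ \le\ T\omega(\eta)+\frac{32N\log(1+NT)}{\eta}+1.$$
*The lower bound holds against stationary adversaries.*

The upper bound comes from Algorithm 1 and the minimax theorem.

> **Algorithm 1** (Bayesian learner). Input: a prior over adversaries, and $\eta$. For $t=1,\dots,T$:
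> 1. Let $\rho_t\in\Delta(\Phi)$ be the posterior of $\phi^\star=(\theta^\star,\pi^\star)$.
> 2. When $\rho_t(\phi)>0$, let $x_{t,\phi}\in\overline{\mathcal M}$ be the law of $M_t$ given the history and $\phi^\star=\phi$.
> 3. Set $J_t=\{x_{t,\phi}:\rho_t(\phi)\ge 1/(NT)\}$, and play a minimizer $\pi_t$ of $c_{J_t}-h_{J_t}/\eta$.

The next lemma is the main step of the classification.

**Lemma 6.** *In every finite hybrid environment, either $\omega(\eta)=0$ for all small $\eta$, or there is $\tau\in\mathcal T$ such that $\omega(\eta)\asymp\eta^{\tau/2}$ as $\eta\to0$.*

Both lemmas and Theorem 3 are proved in Appendices A and B.

## 4. Two Cells with Deterministic Feedback

Fix a coin chain on $\{0,\dots,n\}$ with depth $\tau$, and a state $d$ with $\tau_d=\tau$. Add an index $*$ with $\tau_*=0$, and put $I=\{*,0,\dots,n\}$. The two cells are $\{A_m:m\in I\}$ and $\{B_m:m\in I\}$. Thus one bit of the model is fixed, and the index $m$ is adversarial.

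The policies are $a$, $b$, and two probes $k^+,k^-$ for each $k\in\{1,\dots,n\}$. Each pair of a model and a policy has a loss $\lambda\in\{0,1\}$ and a bit:

| Policy | The loss is 1 exactly on | The bit is 1 exactly on |
|---|---|---|
| $a$ | $B_d$ | no model |
| $b$ | $A_d$ | no model |
| $k^-$ | $B_{i(k)}$ | $A_{j(k)},\ B_{j(k)}$ |
| $k^+$ | $B_{i(k)}$ | $A_{j(k)},\ B_{j(k)},\ B_k$ |

The value is $\frac58-\frac\lambda4$. In the environment $G_{\rm det}$, the learner observes only the bit. Policy $a$ is optimal throughout the first cell, and $b$ is optimal throughout the second. The cells can be told apart only by comparing some $k^+$ with $k^-$.

**Theorem 7.** *The environment $G_{\rm det}$ has exponent $2/(2+\tau)$. Hence the set of exponents of finite hybrid environments is exactly $\mathcal E$, and each occurs with two cells and deterministic one-bit feedback.*

### 4.1 Relation with AIR

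In $\mathsf{AIR}^\Phi$, a cell with small prior weight contributes little information. The modulus has no such weights. This changes the exponent.

**Proposition 8.** *Let $\tau>0$ and $\alpha=2/(2+\tau)$. In $G_{\rm det}$, we have $\mathsf{AIR}(\eta)\gtrsim\eta^{1-\alpha}$ for $\eta\le1$. Hence the right side of (1) is $\gtrsim T^{1/(2-\alpha)}$ for every $\eta>0$.*

For $\tau=1$, this is a game with six models and four policies. Its minimax regret is $\widetilde\Theta(T^{2/3})$, while (1) gives at best $T^{3/4}$. The proposition concerns the bound (1), and makes no claim about the actual regret of the algorithm behind it.

## 5. Two Cells with Bandit Feedback

We say that *rewards are observed* if $V_M(\pi)=\mathbb E_{o\sim M(\cdot|\pi)}[r(o)]$ for some $r:\mathcal O\to[0,1]$.

For a chain of depth $\tau\ge2$, define $G_{\rm ban}$ by making two changes to $G_{\rm det}$.

- If $\tau_{i(k)}\le2$, the probes $k^\pm$ also have loss 1 on $A_{i(k)}$.
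- The observation is a reward in $\{0,\frac14,\frac12,\frac34,1\}$. With probability $\frac12$ it is drawn from $\mathrm{Ber}(\frac34-\frac\lambda2)$. Otherwise it encodes the bit: it is $\frac12$ if the bit is 0, and uniform on $\{\frac14,\frac34\}$ if the bit is 1.

The mean reward is $\frac58-\frac\lambda4$, as required. The first change shares the large costs between the two cells, so observing them does not reveal the cell.

**Theorem 9.** *The environment $G_{\rm ban}$ has exponent $2/(2+\tau)$. The set of exponents of finite hybrid environments with observed rewards is exactly $\mathcal E\cap[0,\frac12]$.*

**Corollary 10.** *Consider stochastic bandits with finitely many arms, rewards in a finite set $\mathcal O\subset[0,1]$, and a model class that is a finite union of polytopes in $\Delta(\mathcal O)^\Pi$. Their minimax regret exponents are exactly $\mathcal E\cap[0,\frac12]$. Two polytopes suffice for each exponent.*

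To deduce the corollary, take the vertices of each polytope as a cell. The stochastic problem is then the hybrid problem restricted to stationary adversaries. By Theorem 3, the two have the same exponent.

## 6. The Set of Exponents

**Theorem 11.** *All elements of $\mathcal E$ are rational, and the following hold.*

1. $\mathcal E\cap(\frac12,1]=\big\{\frac{2^k}{2^{k+1}-1}:k\ge0\big\}=\{1,\frac23,\frac47,\frac8{15},\dots\}$.
2. $\mathcal E\cap(\frac49,\frac12]=\big\{\frac{2^{k+2}}{9\cdot2^k-1}:k\ge0\big\}=\{\frac12,\frac8{17},\frac{16}{35},\dots\}$.
3. $\mathcal E\cap[0,\frac25]=\mathbb Q\cap[0,\frac25]$.
4. *The closure of $\mathcal E\cap(\frac25,\frac49)$ contains a Cantor set.*
5. *The set $\mathcal E\cap[\frac25,1]$ is nowhere dense.*

**Example.** The chain with successors $1\to(0,0)$, $2\to(1,0)$ and $3\to(2,1)$ has absorption times $1,\frac32,\frac94$. The corresponding $G_{\rm ban}$ has eight arms, ten models and minimax regret $\widetilde\Theta(T^{8/17})$.

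## 7. Discussions and Future Work

We determined every regret exponent of a finite hybrid environment. Fixing one bit of the model turns the four exponents of partial monitoring into the whole set $\mathcal E$, and further cells add nothing.

Three questions remain. First, Theorem 3 leaves a factor $(\log T)^{1-\alpha}$, and we do not know which powers of the logarithm occur. Second, our proof finds the exponent by enumerating polytopes and their vertices, and the complexity of computing it is open. Third, our examples use the general observation model of Definition 1. We do not claim that they arise when the fixed part is the transition kernel of a fully observed MDP. It would be useful to know which natural classes have exponents outside $\{0,\frac12,\frac23,1\}$.

## Appendix A. Proof of Lemma 5

Standard facts about the Hellinger distance are collected in Lemma 12.

**Lower bound.** We may assume $\omega(\eta)>0$. Fix $0<\delta<\omega(\eta)$ and a set $J$ with $|J|\le K$ and $c_J\ge\delta+h_J/\eta$. Put $\beta=\min\{\delta T,1/(8K^2\eta)\}$.

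Fix a learner, and let $\sigma$ be the first $t$ with $\sum_{s\le t}c_J(\pi_s)\ge\beta$. Then $\sigma\le T$, and on every path
$$\sum_{s<\sigma}h_J(\pi_s)\le\eta\sum_{s<\sigma}c_J(\pi_s)\le\eta\beta.$$
Let $\mathbb P_x$ be the law of $Y=(\pi_1,o_1,\dots,o_{\sigma-1},\pi_\sigma)$ under the stationary adversary $x$.

Take $x,y\in J$. Let $\mathbb Q$ be the law of $Y$ when observations are drawn with probability proportional to $\sqrt{x(o|\pi)y(o|\pi)}$. If these numbers all vanish, then $h_J(\pi)=1>\eta\beta$, so $\pi$ is never played before time $\sigma$. The learner's probabilities are the same under all three laws. Hence
$$\sqrt{\mathbb P_x(Y)\mathbb P_y(Y)}=\mathbb Q(Y)\prod_{s<\sigma}\Big(1-H^2\big(x(\cdot|\pi_s),y(\cdot|\pi_s)\big)\Big)\ge(1-\eta\beta)\,\mathbb Q(Y).$$
Summing over $Y$ gives $H^2(\mathbb P_x,\mathbb P_y)\le\eta\beta$. Therefore $D_{\rm TV}(\mathbb P_x,\mathbb P_y)\le1/(2K)$.

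Let $E_x$ be the event $\sum_{s\le\sigma}g_x(\pi_s)\ge\beta/K$. Since $c_J\le\sum_{x\in J}g_x$, one of these events always occurs. Fix $y\in J$ and choose $x$ with $\mathbb P_y(E_x)\ge1/K$. Then $\mathbb P_x(E_x)\ge1/(2K)$. Against $x$, with a comparator optimal for $x$, the expected regret is
$$\mathbb E\sum_{t\le T}g_x(\pi_t)\ge\frac{\beta}{2K^2}.$$
Let $\delta\uparrow\omega(\eta)$.

**Upper bound.** Both players have finitely many deterministic strategies. By von Neumann's minimax theorem, it suffices to bound the regret of Algorithm 1 for every prior over deterministic adversaries.

Let $\gamma=1/(NT)$, and let $\mathbb E_t$ denote expectation given the history before round $t$. The set $J_t$ is nonempty. The pairs $\phi$ below the threshold $\gamma$ have total posterior mass at most $1/T$. So
$$\mathbb E_t\big[V_{M_t}(\pi^\star)-V_{M_t}(\pi_t)\big]\le\sum_\phi\rho_t(\phi)g_{x_{t,\phi}}(\pi_t)\le c_{J_t}(\pi_t)+\frac1T\le\omega(\eta)+\frac{h_{J_t}(\pi_t)}\eta+\frac1T.\tag{3}$$

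Define $F(\rho)=-\sum_\phi\log(\rho(\phi)+\gamma)$. Write
$$P_\phi=x_{t,\phi}(\cdot|\pi_t),\qquad \bar P=\sum_\phi\rho_t(\phi)P_\phi,\qquad s_\phi=\frac{\rho_t(\phi)}{\rho_t(\phi)+\gamma}.$$
Bayes' rule gives $\rho_{t+1}(\phi)=\rho_t(\phi)P_\phi(o_t)/\bar P(o_t)$. Hence
$$\mathbb E_t[F(\rho_{t+1})]-F(\rho_t)=\sum_{\phi:\rho_t(\phi)>0}D_{\rm KL}\big(\bar P,\ s_\phi P_\phi+(1-s_\phi)\bar P\big).$$
Every term is nonnegative. If $\rho_t(\phi)\ge\gamma$, then $s_\phi\ge\frac12$, and by Lemma 12 the term is at least
$$\frac12\sum_o\frac{s_\phi^2\,(P_\phi(o)-\bar P(o))^2}{2(P_\phi(o)+\bar P(o))}\ge\frac18H^2(P_\phi,\bar P).$$
By the triangle inequality, $h_{J_t}(\pi_t)\le4\max H^2(P_\phi,\bar P)$, with the maximum over these $\phi$. Thus
$$h_{J_t}(\pi_t)\le32\big(\mathbb E_t[F(\rho_{t+1})]-F(\rho_t)\big).$$
The values of $F$ lie in an interval of length $N\log(1+1/\gamma)$. Summing (3) over $t$ completes the proof. ∎

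## Appendix B. Proofs of Lemma 6 and Theorem 3

**Proof of Lemma 6.**

*Step 1: reduction to a polytope.* For a tuple $z=(x_\pi)_{\pi\in\Pi}\in\overline{\mathcal M}^{\,\Pi}$, put $c_\pi(z)=g_{x_\pi}(\pi)$. Let $h_z$ be $h_J$ for $J=\{x_\pi:\pi\in\Pi\}$. Choosing $x_\pi$ to attain $c_J(\pi)$ shows that
$$\omega(\eta)=\sup_zW(z,\eta),\qquad W(z,\eta)=\min_\pi\big(c_\pi(z)-h_z(\pi)/\eta\big).$$
For $e=(\pi,\pi',\pi'',o)$, write $\pi(e)=\pi$ and
$$s_e(z)=\big|x_{\pi'}(o|\pi)-x_{\pi''}(o|\pi)\big|,\qquad v_e(z)=x_{\pi'}(o|\pi)+x_{\pi''}(o|\pi).$$
By Lemma 12, with $0/0=0$,
$$\frac14\max_{e:\pi(e)=\pi}\frac{s_e^2}{v_e}\ \le\ h_z(\pi)\ \le\ \frac{|\mathcal O|}2\max_{e:\pi(e)=\pi}\frac{s_e^2}{v_e}.\tag{4}$$

Fix the cell of each $x_\pi$, an optimal policy for each $x_\pi$, and a weak sign for each difference defining $s_e$. These choices cover $\overline{\mathcal M}^{\,\Pi}$ by finitely many nonempty polytopes. On each polytope, all the functions $c_\pi,s_e,v_e$ are linear and nonnegative.

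Fix one such polytope $Z$, with vertices $z^1,\dots,z^n$. For each of these functions $f$, let $S(f)=\{k:f(z^k)>0\}$. There is $L\ge1$ such that, for every $f$ and every $u\in\Delta(\{1,\dots,n\})$,
$$L^{-1}\max_{k\in S(f)}u_k\ \le\ f\Big(\sum_ku_kz^k\Big)\ \le\ L\max_{k\in S(f)}u_k.\tag{5}$$
Here and below, $\max\emptyset=0$ and $\min\emptyset=\infty$. Since $s_e\le v_e$, we have $S(s_e)\subset S(v_e)$.

*Step 2: a fixed point.* Define $\Gamma:[0,\infty]^n\to[0,\infty]^n$ by
$$\Gamma(\ell)_k=\max_{e:\,k\in S(s_e)}\Big(1+\tfrac12\min_{i\in S(c_{\pi(e)})}\ell_i+\tfrac12\min_{j\in S(v_e)}\ell_j\Big).$$
This map is monotone. By the Knaster–Tarski theorem, it has a fixed point $\ell^\star$ such that $\ell^\star\le\ell$ whenever $\Gamma(\ell)\le\ell$. Put
$$\tau_Z=\max_{\pi}\ \min_{i\in S(c_\pi)}\ell^\star_i\in[0,\infty].$$

*Step 3: upper bound on $Z$.* Suppose $z=\sum_ku_kz^k$ has $W(z,\eta)>0$. By (4), $s_e^2\le4\eta\,c_{\pi(e)}v_e$ for every $e$. Let $\varepsilon=2L^2\sqrt\eta$, with $\eta$ small enough that $\varepsilon<1$. By (5),
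$$u_k^2\ \le\ \varepsilon^2\max_{i\in S(c_{\pi(e)})}u_i\ \max_{j\in S(v_e)}u_j\qquad\text{for all }e\text{ and }k\in S(s_e).\tag{6}$$
Write $u_k=\varepsilon^{\ell_k}$ with $\ell_k\in[0,\infty]$. Then (6) says $\ell\ge\Gamma(\ell)$, so $\ell\ge\ell^\star$. By (5),
$$W(z,\eta)\le\min_\pi c_\pi(z)\le L\varepsilon^{\tau_Z}.$$
In particular, if $\tau_Z=\infty$, then $W\le0$ on $Z$ for small $\eta$.

*Step 4: lower bound on $Z$.* Suppose $\tau_Z<\infty$. The smallest entry of $\ell^\star$ is then finite. It must be $0$, since otherwise the fixed point equation would make it at least one plus itself.

Let $\varepsilon^2=\eta/(|\mathcal O|L^4)<1$. Put $u_k=\varepsilon^{\ell^\star_k}/D$, where $D=\sum_k\varepsilon^{\ell^\star_k}\in[1,n]$, and let $z=\sum_ku_kz^k$. Inequality (6) holds for this $u$ and $\varepsilon$, because $\ell^\star=\Gamma(\ell^\star)$ and both sides carry the factor $D^{-2}$. By (5), $s_e^2\le L^4\varepsilon^2c_{\pi(e)}v_e$. By (4), $h_z(\pi)\le\eta c_\pi(z)/2$. Therefore
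$$W(z,\eta)\ge\tfrac12\min_\pi c_\pi(z)\ge\frac{\varepsilon^{\tau_Z}}{2Ln}.$$

*Step 5: a finite $\tau_Z$ is a depth.* Let $X=\{k:\ell^\star_k\le\tau_Z\}$. For each $k\in X$ with $\ell^\star_k>0$, choose $e,i,j$ attaining the maximum and the two minima in $\Gamma(\ell^\star)_k$. Then
$$\ell^\star_k=1+\tfrac12(\ell^\star_i+\ell^\star_j).$$
The definition of $\tau_Z$ gives $\ell^\star_i\le\tau_Z$. Since $k\in S(s_e)\subset S(v_e)$, we also have $\ell^\star_j\le\ell^\star_k$. So $i,j\in X$.

Merge all $k$ with $\ell^\star_k=0$ into one state. By Lemma 13, we obtain a coin chain whose absorption times are the numbers $\ell^\star_k$, $k\in X$. One of them equals $\tau_Z$, so $\tau_Z\in\mathcal T$.

The lemma follows with $\tau=\min_Z\tau_Z$. If this minimum is infinite, Step 3 and $\omega\ge0$ give $\omega(\eta)=0$ for small $\eta$. ∎

**Proof of Theorem 3.** If $\omega$ vanishes near $0$, apply Lemma 5 with a small constant $\eta$. Otherwise let $\alpha=2/(2+\tau)$, so that $\alpha\tau/2=1-\alpha$. In Lemma 5, take $\eta=T^{-\alpha}$ for the lower bound and $\eta=(\log T/T)^\alpha$ for the upper bound. ∎

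## Appendix C. Omitted Proofs in Sections 4 and 5

### C.1 Proofs of Theorems 7 and 9

We show that $\omega(\eta)\asymp\eta^{\tau/2}$ in both $G_{\rm det}$ and $G_{\rm ban}$. The exponent then follows as in the proof of Theorem 3. The exponent $0$ is attained by any environment with constant values.

For $u\in\Delta(I)$, let $A_u$ and $B_u$ be the corresponding mixtures in the two cells. Each cell has a policy whose loss is identically zero, so the gap of a policy is one quarter of its expected loss. We abbreviate $i=i(k)$ and $j=j(k)$. Note that $j\ne k$, since $\tau_j<\tau_k$.

In $G_{\rm ban}$, the two branches of the reward have disjoint supports, and so do the encodings of the two bit values. Consider two mixtures and a policy, with expected losses $\lambda,\lambda'$ and bit laws $P,P'$. The squared Hellinger distance between the observation laws is
$$\tfrac12H^2(P,P')+\tfrac12H^2\big(\mathrm{Ber}(\tfrac34-\tfrac\lambda2),\mathrm{Ber}(\tfrac34-\tfrac{\lambda'}2)\big)\ \asymp\ H^2(P,P')+(\lambda-\lambda')^2.\tag{7}$$
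The last step uses Lemma 12 and the fact that the Bernoulli means lie in $[\frac14,\frac34]$.

**Lower bound on $\omega$.** For $\varepsilon\in(0,1)$, put
$$u_m=\varepsilon^{\tau_m}/D,\qquad D=\sum_{m\in I}\varepsilon^{\tau_m}\in[1,n+2].\tag{8}$$
By (2), $u_k^2=\varepsilon^2u_iu_j$. Take $J=\{A_u,B_u\}$. Then
$$c_J(a)=c_J(b)=u_d/4,\qquad c_J(k^\pm)=u_i/4\ge u_d/4.$$

The bit laws differ only under $k^+$, where they are $\mathrm{Ber}(u_j)$ and $\mathrm{Ber}(u_j+u_k)$. Both give mass at least $u_*\ge u_j$ to $0$. By Lemma 12, their squared Hellinger distance is at most $u_k^2/(2u_j)=\varepsilon^2u_i/2$.

In $G_{\rm ban}$ we must also compare the losses. They differ by $u_d$ under $a$ and $b$. Under $k^\pm$ they agree if $\tau_i\le2$, and otherwise differ by $u_i$. Since $\tau_d\ge2$, each nonzero difference equals $4c_J(\pi)$ and is at most $\varepsilon^2$. Its square is therefore at most $4\varepsilon^2c_J(\pi)$.

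So in both environments, $h_J\le C\varepsilon^2c_J$ for a constant $C$. With $\varepsilon^2=\eta/(2C)$, we get $\omega(\eta)\ge u_d/8\gtrsim\eta^{\tau/2}$.

**Upper bound on $\omega$.** Let $J$ satisfy $\min_\pi(c_J(\pi)-h_J(\pi)/\eta)>0$. Then $h_J\le\eta c_J$. Also $J$ meets both cells, since otherwise $c_J(a)=0$ or $c_J(b)=0$. Put
$$U_m=\max\{u_m:B_u\in J\},\qquad c_k=c_J(k^+)=c_J(k^-).$$

We first bound the cost of a probe:
$$c_k\lesssim\max\big\{U_i,\ \eta\,\mathbf 1[\tau_i\le2]\big\}.\tag{9}$$
In $G_{\rm det}$, and in $G_{\rm ban}$ when $\tau_i>2$, we have $4c_k=U_i$. In the remaining case, suppose $4c_k>2U_i$. Then some member of $J$ has loss $4c_k$ under $k^+$, while every $B_u\in J$ has loss below $2c_k$. By (7), $c_k^2\lesssim h_J(k^+)\le\eta c_k$, so $c_k\lesssim\eta$. This proves (9).

Next, take $B_u\in J$ with $u_k=U_k$, and any $A_{u'}\in J$. The latter has the same bit law under $k^+$ and $k^-$. Lemma 12 and the triangle inequality give
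$$\frac{u_k^2}{4(2u_j+u_k)}\le H^2\big(\mathrm{Ber}(u_j+u_k),\mathrm{Ber}(u_j)\big)\lesssim h_J(k^+)+h_J(k^-)\le2\eta c_k.$$
Let $\varepsilon=C'\sqrt\eta$ for a large constant $C'\ge1$, with $\eta$ small enough that $\varepsilon<1$. When $\tau_i\le2$, we have $\eta\le\varepsilon^{\tau_i}$. Combining the last display with (9) yields
$$U_k^2\le\varepsilon^2\,\max\{U_i,\varepsilon^{\tau_i}\}\,\max\{U_j,U_k\}\qquad(1\le k\le n).\tag{10}$$

Let $r=\max_{0\le m\le n}U_m\varepsilon^{-\tau_m}$, and suppose $r>1$. Among the maximizers, choose $k$ with the smallest $\tau_k$. Since $U_0\le1$, we have $k\ne0$. Since $\tau_j<\tau_k$, both $U_j$ and $U_k$ are strictly below $r\varepsilon^{\tau_j}$. Now (10) and (2) give
$$U_k^2<r^2\varepsilon^{2+\tau_i+\tau_j}=r^2\varepsilon^{2\tau_k}=U_k^2,$$
a contradiction. Hence $r\le1$ and $c_J(a)=U_d/4\le\varepsilon^\tau$. This shows $\omega(\eta)\lesssim\eta^{\tau/2}$.

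**Observed rewards force $\alpha\le\frac12$.** Consider any environment with observed rewards and any $J$. Choose $(y,\hat\pi)\in J\times\Pi$ maximizing $V_y(\hat\pi)$. For every $x\in J$,
$$g_x(\hat\pi)\le V_y(\hat\pi)-V_x(\hat\pi)\le\sqrt{2h_J(\hat\pi)}.$$
So $\omega(\eta)\le\sup_{h\ge0}(\sqrt{2h}-h/\eta)=\eta/2$, and Lemma 5 gives $\alpha\le\frac12$. ∎

### C.2 Proof of Proposition 8

Let $\eta\le1$, $\varepsilon=\frac14\eta^{1/(2+\tau)}$ and $w=\varepsilon^\tau/2$. Define $u$ by (8), and obtain $u'$ from $u$ by moving the mass of $*$ to $d$. Since $\tau_{j(k)}<\tau$, no $j(k)$ equals $d$. So $A_{u'}$ and $A_u$ have the same bit laws.

Define $\nu$ as follows. With probability $w$, draw the model from $A_{u'}$ and use comparator $a$. Otherwise, draw it from $B_u$ and use comparator $b$. Let $\rho$ be the marginal of $\nu$ on $\Phi$. The expected divergence in $\mathsf{AIR}^\Phi_{\rho,\eta}$ is then the mutual information between $\phi$ and $o$.

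The expected regrets of $b$, $a$ and $k^\pm$ are at least $wu_*/4=u_d/8$, $u_d/8$ and $u_i/8$, respectively. The mutual information vanishes except under the probes $k^+$. It is at most the average KL divergence to any fixed law, and we use the law under $B_u$. Bounding KL by $\chi^2$ shows that it is at most
$$w\,D_{\rm KL}\big(\mathrm{Ber}(u_j),\mathrm{Ber}(u_j+u_k)\big)\le\frac{2wu_k^2}{u_j}=\varepsilon^{2+\tau}u_i\le\frac{\eta u_i}{16}.$$
Thus $\mathsf{AIR}(\eta)\ge u_d/16\gtrsim\eta^{\tau/(2+\tau)}=\eta^{1-\alpha}$.

Since $\mathsf{AIR}$ is nondecreasing in $\eta$, the right side of (1) is
$$\gtrsim\ \eta^{-1}+T\min\{\eta,1\}^{1-\alpha}\ \gtrsim\ T^{1/(2-\alpha)}$$
for every $\eta>0$. ∎

## Appendix D. Proof of Theorem 11

The map $\tau\mapsto2/(2+\tau)$ is a decreasing homeomorphism from $[0,\infty)$ to $(0,1]$. It sends $2,\frac52,3$ to $\frac12,\frac49,\frac25$. So we work with $\mathcal T$, whose elements are rational by Lemma 13. We call $\tau_k$ the *value* of state $k$. Every nonzero value is at least 1. Put
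$$\Lambda=\{2-2^{1-k}:k\ge0\}=\{0,1,\tfrac32,\tfrac74,\dots\}.$$

**Part 1.** We claim that in any coin chain, every value below 2 lies in $\Lambda$. If $0<\tau_k<2$, then $\tau_i+\tau_j<2$. So $\tau_j<1$, which forces $\tau_j=0$. Then $\tau_k=1+\tau_i/2$ and $\tau_i<\tau_k$. The claim follows by induction on the value.

Conversely, the path chain $k\to(k-1,0)$ has $\tau_k=2-2^{1-k}$. Hence $\mathcal T\cap[0,2)=\Lambda$.

**Part 2.** Consider a deepest state in a chain of depth $\tau\in(2,\frac52)$. Its successors satisfy $\tau_i+\tau_j<3$, so $\tau_j\in\{0,1\}$ by Part 1. If $\tau_j=0$, then $\tau\le1+\tau/2$, contradicting $\tau>2$. So $\tau_j=1$ and $\tau_i\in\Lambda\setminus\{0\}$. This gives $\tau=\frac52-2^{-k}$ for some $k\ge1$.

Conversely, adding a state with successors $(k,1)$ to the path chain gives depth $\frac52-2^{-k}$ for each $k\ge1$. The case $k=1$ gives depth 2.

**Part 3.** Let $\tau\ge3$ be rational with denominator $q$. Take as states the numbers $0$, $1$ and all multiples of $1/q$ in $[2,\tau]$. Let $1\to(0,0)$, and let
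$$v\to\begin{cases}(2v-2,\ 0)&\text{if }2\le v\le\frac52,\\ (2v-3,\ 1)&\text{if }\frac52<v\le3,\\ (v-1,\ v-1)&\text{if }v>3.\end{cases}$$
All successors are states, and the labels satisfy (2). By Lemma 13, this is a coin chain of depth $\tau$.

**Part 4.** Let $y$ have binary expansion $0.110w$, where $w$ is an eventually periodic sequence with no two consecutive ones. Take as states $0$, $1$ and the finitely many numbers $2+y'$, where $y'$ is a shift of this expansion. Let $1\to(0,0)$. If $y'$ has first digit $\xi$ and shift $y''$, let $2+y'\to(2+y'',\xi)$. The labels satisfy (2).

Every proper shift has no two consecutive ones, so it is at most $\frac23<y$. Hence the depth is $2+y\in[\frac{11}4,\frac{17}6]$. The closure of these depths consists of the numbers $2+0.110w$ over all sequences $w$ with no two consecutive ones. This is a Cantor set.

**Part 5.** Fix $\mu\in(0,1)$. Let $Y\subset[0,\mu]$ be the set of $y\ge0$ such that $2+y$ is a value in some coin chain of depth at most $2+\mu$. By Part 1, it suffices to show that the closure $\overline Y$ contains no interval.

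A state of value $2+y$ has $\tau_i+\tau_j<4$, so $\tau_j\in\Lambda$. If also $\tau_i<2$, then $y$ belongs to the countable compact set
$$Y_0=\big\{\tfrac{p+p'}2-1:\ p,p'\in\Lambda\cup\{2\}\big\}.$$
Otherwise $y=(p+y')/2$, where $y'=\tau_i-2\in Y$ and $p=\tau_j$ lies in the finite set $\Lambda_\mu=\Lambda\cap[0,2\mu]$. Taking closures,
$$\overline Y\subset Y_0\cup\bigcup_{p\in\Lambda_\mu}\tfrac12(p+\overline Y).\tag{11}$$

Call $x\in\mathbb R$ *thin* if $\overline Y\cap(x-\delta,x)$ is countable for some $\delta>0$. Every $x\le0$ and every $x\ge1$ is thin. By (11), $x$ is thin whenever $2x-p$ is thin for all $p\in\Lambda_\mu$.

We show by induction on $m$ that every multiple of $2^{-m}$ is thin. This holds for $m=0$. Let $x\in(0,1)$ be a multiple of $2^{-m}$, and let $p=2-2^{1-k}$.

- If $k\ge m$, then $p\ge2-2^{1-m}\ge2x$. So $2x-p\le0$, and it is thin.
- If $k<m$, then $2x-p$ is a multiple of $2^{-(m-1)}$, and it is thin by induction.

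So every dyadic rational is thin. Every open interval contains a left neighborhood of a dyadic rational, and therefore cannot lie in $\overline Y$. ∎

## Appendix E. Support Lemmas

**Lemma 12** (standard). *For distributions on a finite set, $H$ is a metric, $D_{\rm TV}\le\sqrt2\,H$ and $D_{\rm KL}\ge2H^2$. Moreover, with $0/0=0$,*
$$\frac14\sum_o\frac{(P(o)-Q(o))^2}{P(o)+Q(o)}\le H^2(P,Q)\le\frac12\sum_o\frac{(P(o)-Q(o))^2}{P(o)+Q(o)}.$$

**Proof.** We have $H=\|\sqrt P-\sqrt Q\|_2/\sqrt2$, so $H$ is a metric. The total variation bound follows from Cauchy–Schwarz. Jensen's inequality gives $D_{\rm KL}\ge-2\log(1-H^2)\ge2H^2$. The display follows from
$$(\sqrt p-\sqrt q)^2=\frac{(p-q)^2}{(\sqrt p+\sqrt q)^2},\qquad p+q\le(\sqrt p+\sqrt q)^2\le2(p+q).\qquad∎$$

**Lemma 13.** *Let a finite set contain $0$, and give every other element two successors. Suppose finite numbers $\tau_k\ge0$ satisfy (2). Then these data form a coin chain, the $\tau_k$ are its expected absorption times, and they are rational.*

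**Proof.** Every $k\ne0$ has a successor whose number is at most $\tau_k-1$. Following such successors must reach $0$. For a finite chain with an absorbing state reachable from everywhere, the linear system (2) has a unique solution, namely the expected absorption times. The system has rational coefficients, so its solution is rational. ∎
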